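# Queue Complexity of Multicast Control on Known Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized multicast control can be made throughput-optimal by keeping one queue for every subset of the $D$ destinations. We determine how much of this cost can be saved, in the worst case, on directed networks whose topology and capacities are known. The arrival rates are unknown, and a fraction $1/\alpha$ of the stability region must be supported.

For every integer $\alpha\le D$, a fixed family of $\alpha2^{\lceil D/\alpha\rceil}$ destination subsets suffices. We construct three-hop networks on which $\frac{\alpha}{2e}2^{(1-\epsilon)D/\alpha}$ are necessary. For fixed $\epsilon$, their size is polynomial in $D$ when $\alpha$ is constant and quasi-polynomial in general. Consequently, no choice of $K$ duplication trees guarantees more than a fraction $O(\log(2K)/D)$.

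We then allow arbitrary linear flow constraints in place of destination-set queues. When sessions may have different destination sets, every constant $\alpha$ still requires $2^{\Omega(D)}$ inequalities on some network of polynomial size. Among networks of size at most $2^{\sqrt D}$, the worst-case exponent is $D\,2^{-\Theta(\alpha)}$ for $\alpha$ between a large constant and a small multiple of $\log D$. No complexity assumption is used.

**Index Terms:** Multicast, back-pressure, stability region, duplication trees, extended formulations.

## I. Introduction

A live stream with many receivers uses a network efficiently when its packets are copied close to where the receivers' paths separate. A local controller can arrange this if it knows which receivers each copy must still reach. Cai, Llorca, Tulino, and Molisch [1] call this set the *status* of the copy. Their algorithm, GDCNC, keeps one queue per status and attains optimal throughput. With $D$ destinations, it uses $2^D$ queues per node and compares about $3^D$ actions per link.

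The same paper proposes a cheaper variant, GDCNC-R, which retains only the statuses in $K$ duplication trees. The trees are chosen in advance by clustering the network. The variant loses about 2% of the throughput in the reported experiments, and its worst-case loss is left open. This raises two questions:

- ***Fewer statuses:*** *how many must be retained to support a given fraction of the stability region?*
- ***Other queuing systems:*** *can different queues and actions remove the exponential dependence on $D$?*

We study both under conditions favorable to the designer, who knows the graph, the capacities, the sources, and the destinations, and has unlimited time to prepare. Only the arrival rates are unknown.

### A. Related Work

GDCNC extends back-pressure routing [2]. The centralized policy of [3] is also throughput-optimal, and solves a Steiner tree problem to select routes.

Fixing routes before seeing demands is studied as oblivious and semi-oblivious routing. Directed networks can force a polynomial loss on oblivious routing [4], and on semi-oblivious routing with a small polynomial number of paths per pair [5]. In undirected networks, a few paths per pair give a polylogarithmic loss for unit demands [6]. The lower bounds in [4], [5] do not settle our first question, because polynomially many statuses can generate exponentially many routes.

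Our second question concerns approximate extended formulations [7], [8]. Lower bounds are known for vertex cover [9] and constraint satisfaction [10]; see also the recent exponential bounds of [11]. The closest work is that of Hajiaghayi and Yun [12], who show that polynomial-size formulations cannot approximate directed Steiner trees within a subpolynomial factor. Their formulation must serve all link costs, which corresponds to serving all capacity vectors. Once the capacities are fixed, the stability region of a single Steiner instance is an interval, so a different construction is needed.

We use the lifting theorem of Kothari, Meka, and Raghavendra [10] as a black box. We also borrow local solutions of random linear equations [13], [14], covering gadgets in the style of [15], and paths made unique by convexity [16]. One of our gadgets builds on the star example of [4]. A related device, in which a guess determines whether encodings collide, appears in [12]. Our upper bound for linear descriptions adapts ideas from exponential-time approximation [17], [18].

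### B. Contributions

If capacities could be changed after the statuses are chosen, a lower bound would follow by counting: force each packet to split along a random set of destinations. On a known network, the split has to be forced by competing traffic. Filling a link with background traffic does not work, because scaling all rates by $1/\alpha$ frees most of that link. Our constructions instead make many sessions collide whenever they choose wrongly.

The results are as follows.

1. For each fixed integer $\alpha$, the best worst-case exponent for the number of statuses is exactly $D/\alpha$, already on polynomial-size networks with a common destination set. The bound extends to all $\alpha\le D$ on networks of quasi-polynomial size (Theorem 1).
2. Networks with $O(D^2)$ links force $2^{\Omega(D)}$ statuses at any constant loss. Polynomial-size networks force $2^{D^{1-o(1)}}$ statuses at any polylogarithmic loss (Theorem 2).
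3. With separate destination sets for the sessions, every linear description with loss $\alpha$ can be forced to have $2^{D2^{-O(\alpha)}}$ inequalities, for $\alpha$ up to a small multiple of $\log D$ (Theorem 3).
4. On networks of size at most $2^{\sqrt D}$, this exponent has the right form: $2^{O(D\alpha e^{-\alpha/2})}$ inequalities suffice for $5\le\alpha\le\frac12\ln D$ (Theorem 4).

**Organization:** Sections II and III give the model and the two complexity measures. Section IV treats status queues, and Section V treats linear descriptions. Section VI extends the first bound to operational cost, and Section VII concludes. Detailed proofs are in the appendices.

**Notation:** We write $[D]=\{1,\dots,D\}$, and $x_S$ for the restriction of a vector $x$ to $S$. The function $\log$ has base two. $\mathrm{Bin}(D,p)$ is a binomial random variable. Subscripts on $O(\cdot)$ and $\Omega(\cdot)$ list the parameters on which the constant may depend.

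## II. System Model

### A. Network and Arrival Model

A network consists of a directed graph $(\mathcal V,\mathcal E)$, link capacities $C_e$, and a set $\mathcal I$ of sessions. Session $i$ has one source, $D$ destinations indexed by $[D]$, and an arrival rate $\lambda_i$. The *size* of the network is $n=|\mathcal V|+|\mathcal E|+|\mathcal I|$.

When all sessions share their destinations, this is the single-application model of [1]. Otherwise it is the multi-application model. As in [1], packets are forwarded and copied but not coded.

### B. In-network Packet Replication

A packet starts at its source with status $[D]$. A replication replaces a copy by copies whose statuses have the original status as their union. A destination removes its own index from every copy it receives. A copy disappears when its status becomes empty.

A *plan* is a finite sequence of replications and transmissions after which no copy of the packet remains. Its load on a link is its number of transmissions on that link. Plans include all the delivery histories allowed in [1].

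## III. Policy Spaces and Network Stability Regions

### A. Multicast Network Stability Region

A *route* is a tree directed away from a session's source and containing its destinations. The closed stability region $\Lambda$ consists of the vectors $\lambda$ for which there are route rates $x_{i,T}\ge0$ satisfying [1], [3]

$$
\sum_T x_{i,T}=\lambda_i\quad(i\in\mathcal I),\qquad
\sum_i\sum_{T\ni e}x_{i,T}\le C_e\quad(e\in\mathcal E). \tag{1}
$$

### B. Reduced Queuing Systems

Fix a family $\mathcal F_i$ of statuses for each session. An $\mathcal F$-plan is a plan that transmits only statuses from the session's family. Define $\Lambda_{\mathcal F}$ as in (1), using $\mathcal F$-plans and their loads.

A policy restricted to these statuses can stabilize only vectors in $\Lambda_{\mathcal F}$. This follows by classifying its delivered packets by plan and taking time averages.

**Definition 1.** The *status complexity* $N_\alpha$ of a network is the minimum of $\max_i|\mathcal F_i|$ over all families with $\Lambda/\alpha\subseteq\Lambda_{\mathcal F}$.

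A duplication tree has $2D-1$ nodes, so GDCNC-R with $K$ trees uses fewer than $2KD$ statuses.

**Remark 1.** No single arrival vector is hard. A basic solution of (1) uses at most $n$ routes, hence fewer than $2Dn$ statuses. An exponential bound on a polynomial-size network must therefore involve many arrival vectors.

### C. Linear Descriptions

**Definition 2.** A *linear description with loss $\alpha$* is a system of linear equations and inequalities, in $\lambda$ and any auxiliary variables, whose projection $\mathcal P$ onto $\lambda$ satisfies $\Lambda/\alpha\subseteq\mathcal P\subseteq\Lambda$. The minimum number of inequalities in such a system is denoted by $X_\alpha$.

Suppose a controller's stability region is characterized by one nonnegative rate per action, one conservation law per queue, and link capacity constraints. If its loss is at most $\alpha$, then its actions, queues, and links number at least $X_\alpha$ in total. The queues may be virtual and need not correspond to destination sets. For GDCNC, this count is $O(3^Dn^2)$.

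## IV. Limits of Reduced Queuing Systems

### A. Selectors

A selector is a small resource allocation problem. Each user sees part of a random vector and has two groups of resources to choose from.

**Definition 3.** Let $\Sigma$ be a finite alphabet, $\mathcal S$ a family of $r$-subsets of $[w]$, and $\mathcal R$ a finite set of resources. Suppose we are given nonempty sets $\Gamma_0(S,u),\Gamma_1(S,u)\subseteq\mathcal R$ for each $S\in\mathcal S$ and $u\in\Sigma^S$, and a *hot set* $H(x)\subseteq\mathcal R$ for each $x\in\Sigma^w$. These data form a *$(p,\theta)$-selector* if:

- **a)** For every $x$, there are distinct resources $\rho_S\in\Gamma_0(S,x_S)\cup\Gamma_1(S,x_S)$, one for each $S\in\mathcal S$.
- **b)** For uniform $x$ and all $S,u,b$, we have $\Pr[\Gamma_b(S,u)\subseteq H(x)\mid x_S=u]\ge p$.
- **c)** For uniform $x$, we have $\mathbb E|H(x)|\le\theta|\mathcal S|$.

Users who know $x$ can avoid all collisions. A user who picks a group knowing only $x_S$ is confined, with probability at least $p$, to a small hot set.

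**Lemma 1.** For every $(p,\theta)$-selector and every $D$, there is a three-hop, unit-capacity network with a common destination set and at most

$$
5D\,|\mathcal S|\,|\mathcal R|\,\big(2|\Sigma|\max\{D,w\}\big)^r \tag{2}
$$

links that has the following property. If an integer $m\ge\alpha$ and a number $\delta>0$ satisfy

$$
\theta<\frac\delta2\left(\frac1\alpha-\frac1{m+1}\right), \tag{3}
$$

then $N_\alpha\ge D$ and

$$
\sum_{j=0}^m\binom{N_\alpha}{j}\cdot\Pr[\mathrm{Bin}(D,p)\le\delta D]>\frac12. \tag{4}
$$

*Proof:* Each source has two relays and meets one copy of the selector for each destination. A random arrival vector makes these $D$ copies independent from the source's point of view. The source must then either use many hot resources or send many copies to a relay. See Appendix A. ∎

### B. Queue-Throughput Tradeoff

**Theorem 1.** Let $D\ge2$ and $1\le\alpha\le D$ be integers. Every network satisfies

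$$
N_\alpha\le\alpha\,2^{\lceil D/\alpha\rceil}.
$$

For every $\epsilon\in(0,1)$, there is a three-hop, unit-capacity network of size $D^{O_\epsilon(\log^2(2\alpha))}$, with a common destination set, such that

$$
N_\alpha\ge\frac{\alpha}{2e}\,2^{(1-\epsilon)D/\alpha}. \tag{5}
$$

*Proof:* For the upper bound, divide the destinations into $\alpha$ blocks of size at most $\lceil D/\alpha\rceil$, and retain every subset of every block. Follow a given route separately for each block. This multiplies each link load by at most $\alpha$.

The lower bound applies Lemma 1 to a selector with $p$ close to $1/2$. See Appendix B. ∎

Thus, running GDCNC separately on arbitrary equal blocks attains the best worst-case exponent. Knowledge of the network cannot improve it.

**Corollary 1.** The fraction of $\Lambda$ that $K$ duplication trees can guarantee on networks of size $D^{O(\log^2D)}$ is $O(\log(2K)/D)$, however the trees are chosen.

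*Proof:* Take $\epsilon=1/2$. If $K$ trees achieve loss $\alpha$ on the network of Theorem 1, then (5) and $N_\alpha<2KD$ give $2^{x/2}<4eKx$, where $x=D/\alpha$. This fails whenever $x\ge c\log(2K)$, for a large absolute constant $c$. Take $\alpha=\lfloor D/(c\log(2K))\rfloor$; if this is zero, the claim is trivial. ∎

For comparison, treating all copies as unicast packets guarantees the fraction $1/D$ [1, Proposition 1].

### C. Networks of Fixed Polynomial Size

In Theorem 1, the degree of the polynomial grows with $\alpha$. A second selector avoids this, with a weaker dependence on $\alpha$ in the lower bound.

**Theorem 2.** Fix an odd integer $r\ge1$. For all integers $D\ge2$ and $\alpha\ge1$, there is a three-hop, unit-capacity network with a common destination set such that

$$
n\le D^{r+1}2^{O_r(\alpha^{2/(r+1)})},\qquad
\log N_\alpha\ge D\,2^{-O_r(\alpha^{4/(r+1)})}.
$$

*Proof:* Apply Lemma 1 to a selector built from stars in a hypercube. See Appendix B. ∎

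For $r=1$ and constant $\alpha$, this gives $2^{\Omega(D)}$ statuses on $O(D^2)$ links. For $\alpha\le\log^cD$, any odd $r>4c$ gives $2^{D^{1-o(1)}}$ statuses on $D^{r+1+o(1)}$ links.

**Remark 2.** These bounds do not come from the difficulty of finding Steiner trees. When all rates are at most one, each packet can be sent to both relays of its source. Feasibility then reduces to one transportation problem per destination.

## V. Limits of General Linear Descriptions

### A. Lower Bound

Remark 2 suggests that a different queuing system might do much better. The next theorem shows that its linear description must still be exponential in the worst case.

**Theorem 3.** There is an absolute constant $c_1$ such that the following holds for all integers $\alpha\ge1$ and $D\ge2^{c_1\alpha}$. Some acyclic, unit-capacity network of size $D^{O(\alpha\log(2\alpha))}$, in which each session has its own $D$ destinations, satisfies

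$$
\log X_\alpha\ge D\,2^{-c_1\alpha}.
$$

*Proof:* Routes encode assignments to a system of linear equations, and violated equations consume links shared among sessions. Suitable arrival vectors and valid inequalities then give a slack matrix to which the lifting theorem of [10] applies. See Appendix C. ∎

For every constant loss, the $3^D$ dependence of GDCNC is therefore optimal among linear descriptions, up to the constant in the exponent.

### B. Upper Bound

**Theorem 4.** For every network, every integer $2\le k\le D$, and every $\alpha\ge3+2\ln k$,

$$
\log X_\alpha=O\left(\frac{D\log k}{k}+k\log n\right).
$$

In particular, if $n\le2^{\sqrt D}$ and $5\le\alpha\le\frac12\ln D$, then $\log X_\alpha=O(D\alpha e^{-\alpha/2})$.

*Proof:* Cut each route into about $k$ pieces and relax the choice of pieces to a fractional cover. Random rounding misses few destinations, and a separate small system serves them. See Appendix D. ∎

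Theorems 3 and 4 give the worst-case exponent $D\,2^{-\Theta(\alpha)}$ among networks of size at most $2^{\sqrt D}$, for $\alpha$ between a large constant and a small multiple of $\log D$. The corresponding exponent for status queues is $D/\alpha$.

**Remark 3.** Theorem 3 bounds the size of an explicit linear system. It does not bound the running time of a controller that generates routes as needed. Theorem 4 gives a linear description and a randomized routing; we do not claim a decentralized implementation.

## VI. Extension to Operational Cost

Removing statuses can also increase cost when throughput is preserved. In the network of Theorem 1, raise the capacity of every link leaving a source to $D$. Charge one unit per transmission from a source to its relay $0$, and nothing elsewhere.

**Proposition 1.** Suppose each $\mathcal F_i$ contains all singletons and has fewer members than the right side of (5). Then some $\lambda\in\Lambda/2$ can be supported by $\mathcal F$-plans, but only at a cost at least $(\alpha+1)/4$ times the minimum.

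*Proof:* We use the notation of Appendices A and B, with $m=\alpha$. Singletons now support every $\lambda^z/2$, and the unrestricted cost is at most $M/2$. Choose a cheapest packing of $\mathcal F$-plans for each $z$.

By the estimates in Appendix B, (4) fails for families of this size. Trapped sessions therefore have expected total rate at least $M/4$. Their plans with at most $\alpha$ charged transmissions have expected total rate at most $\theta M/\delta\le M/8$, since each crosses more than $\delta D$ hot gates. The expected cost is thus at least $(\alpha+1)M/8$, and some $z$ has at least this cost. ∎

## VII. Conclusions

On known directed networks with unknown arrival rates, a constant throughput loss changes the exponent of the queuing system but leaves its worst-case size exponential. We found the exact exponent for fixed families of statuses, and its order of decay in the loss for general linear descriptions.

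Two restrictions remain. The sharp bound for growing $\alpha$ uses quasi-polynomial networks, and the bound for linear descriptions uses different destination sets for different sessions. We do not know whether either can be removed.

## Appendix A: Proof of Lemma 1

### A. Constructing the Network

Take a prime field $\mathbb F$ with $\max\{D,w\}<|\mathbb F|\le2\max\{D,w\}$. Regard $[D]$ and $[w]$ as sets of nonzero field elements.

For every polynomial $P$ of degree at most $r$ with $P(0)\in[D]$, and every $\rho\in\mathcal R$, create a *gate* node $(P,\rho)$. Its only outgoing link leads to destination $P(0)$.

Create a session $i=(S,v,u)$ for every $S\in\mathcal S$, $v\in\mathbb F^S$, and $u\in\Sigma^S$. Its source has links to two private relays, numbered $0$ and $1$. For $k\in[D]$, let $P_{i,k}$ be the unique polynomial of degree at most $r$ that equals $v$ on $S$ and $k$ at $0$. Connect relay $b$ to the gates

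$$
(P_{i,k},\rho),\qquad k\in[D],\quad\rho\in\Gamma_b(S,u).
$$

All capacities are one. The number of links is at most

$$
|\mathcal S|(|\mathbb F||\Sigma|)^r(2+2D|\mathcal R|)+D|\mathbb F|^r|\mathcal R|,
$$

which is bounded by (2).

### B. Arrival Vectors

Choose a uniformly random table $z:[w]\times\mathbb F\to\Sigma$. Call $(S,v,u)$ *active* if $u_a=z(a,v_a)$ for every $a\in S$. Let $\lambda^z$ be the indicator vector of the active sessions. There are exactly $M=|\mathcal S||\mathbb F|^r$ of them.

For a polynomial $P$, put $x^P=(z(a,P(a)))_{a\in[w]}$. The active sessions that can reach a gate of $P$ are exactly $(S,P|_S,x^P_S)$, one for each $S$. Condition a) assigns them distinct gates. Each active session can therefore send at most one copy to each relay and one to each assigned gate. Every link then has load at most one, so $\lambda^z\in\Lambda$.

Call $(P,\rho)$ *hot* if $\rho\in H(x^P)$. Each $x^P$ is uniform, so condition c) gives

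$$
\mathbb E[\text{number of hot gates}]\le D|\mathbb F|^r\theta|\mathcal S|=\theta DM. \tag{6}
$$

### C. Counting Statuses

Suppose $\Lambda/\alpha\subseteq\Lambda_{\mathcal F}$ and $\max_i|\mathcal F_i|=N_\alpha$. Destinations have no outgoing links, so a copy entering destination $k$ must have status $\{k\}$. Hence $N_\alpha\ge D$.

For a plan of session $i=(S,v,u)$, let $q$ be the union of the statuses sent to relay $0$. Put $\sigma_k=0$ for $k\in q$, and $\sigma_k=1$ otherwise. For each $k$, some copy must travel from relay $\sigma_k$ to destination $k$. It crosses a hot gate whenever

$$
\Gamma_{\sigma_k}(S,u)\subseteq H(x^{P_{i,k}}). \tag{7}
$$

Call a plan *cheap* if it sends at most $m$ copies to relay $0$. Cheap $\mathcal F$-plans of session $i$ produce at most $\sum_{j\le m}\binom{N_\alpha}{j}$ vectors $\sigma$. This collection does not depend on $z$.

For $a\notin S$, the values $P_{i,k}(a)$ are distinct as $k$ varies. Otherwise two different polynomials would agree at the $r+1$ points of $S\cup\{a\}$. Conditional on $i$ being active, the vectors $x^{P_{i,k}}$ are therefore independent and uniform subject to $x_S=u$. By condition b), for fixed $\sigma$, the number of indices satisfying (7) stochastically dominates $\mathrm{Bin}(D,p)$.

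Call an active session *trapped* if each of its cheap $\mathcal F$-plans crosses more than $\delta D$ hot gates. If (4) fails, a union bound shows that an active session is trapped with conditional probability at least $1/2$. The expected number of trapped sessions is then at least $M/2$.

In a packing that supports $\lambda^z/\alpha$, a session's plans that are not cheap have total rate at most $1/(m+1)$, by the capacity of the link to relay $0$. The expected total load on links leaving hot gates is consequently at least

$$
\frac M2\left(\frac1\alpha-\frac1{m+1}\right)\delta D.
$$

By (3), this exceeds their expected total capacity (6), a contradiction. ∎

## Appendix B: Proofs of Theorems 1 and 2

### A. The Majority Selector

Choose $\delta\in(0,1/2)$ with $h_2(\delta)+\log(1+2\delta)\le\epsilon$, where $h_2$ is binary entropy. Put

$$
g=\left\lceil\log\frac{8\alpha(\alpha+1)}{\delta}\right\rceil,
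$$

and let $t$ be the least odd integer at least $(g/\delta)^2$.

Take $\Sigma=\{0,1\}$, $w=3t$, $r=2t$, and $\mathcal R=\{0,1\}^w$. Let $\mathcal S$ contain all $r$-subsets of $[w]$. The set $\Gamma_b(S,u)$ consists of the words that equal $u$ on $S$ and have majority value $b$ on the remaining $t$ coordinates. Let $H(x)$ be the Hamming ball of radius $t-g$ around $x$.

*Condition a).* Obtain $\rho_S$ by flipping every coordinate of $x$ outside $S$. These words are distinct.

*Condition b).* Suppose $x$ has at least $(t-1)/2+g$ entries equal to $b$ outside $S$. Every word in $\Gamma_b(S,x_S)$ has at least $(t+1)/2$ such entries. It therefore agrees with $x$ in at least $g$ coordinates outside $S$, and lies in $H(x)$. Every atom of $\mathrm{Bin}(t,1/2)$ is at most $1/\sqrt t$, so the supposition has probability at least $1/2-g/\sqrt t$. We may take $p=1/2-\delta$.

*Condition c).* For $1\le j\le t$, we have $\binom{3t}{j-1}\le\frac12\binom{3t}{j}$. Thus $|H(x)|\le2^{1-g}\binom{3t}{t}=2^{1-g}|\mathcal S|$, and we may take

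$$
\theta=\frac{\delta}{4\alpha(\alpha+1)}.
$$

Now (3) holds with $m=\alpha$. Moreover,

$$
\Pr[\mathrm{Bin}(D,p)\le\delta D]\le2^{h_2(\delta)D}(1/2+\delta)^D\le2^{-(1-\epsilon)D}.
$$

For $N\ge\alpha$, we have $\sum_{j\le\alpha}\binom Nj\le(eN/\alpha)^\alpha$. Hence (4) gives $(eN_\alpha/\alpha)^\alpha>2^{(1-\epsilon)D-1}$, which implies (5). Since $w=O_\epsilon(\log^2(2\alpha))$ and $\alpha\le D$, the size bound follows from (2). This proves Theorem 1. ∎

### B. The Cube Selector

Put $L=\lceil64\alpha^{2/(r+1)}\rceil$ and $w=rL$. Index the coordinates by $(j,a)\in[r]\times[L]$, and take $\Sigma=\{0,1\}^{L-1}$. The symbol at $(j,a)$ names an edge in direction $a$ of the cube $\{0,1\}^L$. An edge has a $0$-end and a $1$-end, according to coordinate $a$.

A set $S\in\mathcal S$ contains one coordinate $(j,a_j)$ for each $j$, so $|\mathcal S|=L^r$. Take $\mathcal R=(\{0,1\}^L)^r$. A pair $(S,u)$ names $r$ edges. Let $\Gamma_b(S,u)$ consist of the choices of one end of each edge in which a majority are $b$-ends.

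Set $H(x)=\emptyset$ unless, for every $j$, the $L$ edges in group $j$ share a vertex $c_j$. In that case, $H(x)$ consists of the tuples whose $j$th entry is $c_j$ or a neighbor of $c_j$, and equals $c_j$ for a majority of $j$. Thus $|H(x)|\le2^rL^{(r-1)/2}$.

*Condition a).* A cycle in the cube uses every direction an even number of times, so each group of edges is a forest. Root its components and assign each edge its end farther from the root. This assignment is injective in each group, and its product is injective on $\mathcal S$.

*Condition b).* Given $x_S=u$, with probability $p=2^{-r(L-1)^2}$ every group is a star centered at the $b$-end of the named edge. In that event, $\Gamma_b(S,u)\subseteq H(x)$.

*Condition c).* The set $H(x)$ is nonempty with probability $2^rp$. We may therefore take $\theta=4^rpL^{-(r+1)/2}$, which is less than $p/(8\alpha)$.

Apply Lemma 1 with $m=2\alpha-1$ and $\delta=p/2$. The Chernoff bound gives $\Pr[\mathrm{Bin}(D,p)\le pD/2]\le e^{-pD/8}$. Since $\sum_{j\le m}\binom Nj\le(N+1)^m$, inequality (4) yields

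$$
\ln(N_\alpha+1)>\frac{pD}{16\alpha}.
$$

Together with $N_\alpha\ge2$ and (2), this proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### A. Cited Results and Parameters

Write $\operatorname{rank}_+$ for nonnegative rank. For a nonnegative function $f$ of bits, $\deg_+f$ is the least $j$ such that $f$ is a sum of nonnegative functions of at most $j$ bits each. Its degree as a real multilinear polynomial is $\deg f$.

**Fact 1** ([7], [8]). Suppose $\mathcal P$ is the projection of a linear system with $X$ inequalities. The matrix of slacks of any points of $\mathcal P$ in any inequalities valid on $\mathcal P$ has nonnegative rank at most $X+1$.

**Fact 2** ([10, Theorem 1.7]). There are constants $c_0,C_0>0$ with the following property. Let $f:\{0,1\}^t\to\mathbb R_{\ge0}$ have mean one, and let $\beta\ge C_0\log t$ be an integer. For $\xi,\eta\in\{0,1\}^\beta$, put $g(\xi,\eta)=\xi_1+\eta_1+\langle\xi,\eta\rangle\bmod2$. The matrix $M_f(x,y)=f(g(x_1,y_1),\dots,g(x_t,y_t))$ satisfies

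$$
\log\operatorname{rank}_+M_f\ge c_0\beta\big(\deg_+(f+1/t)-8\deg f\big).
$$

Let $\ell$ be the least power of two at least $80\alpha$. Define

$$
Q=64\ell^3=2^s,\qquad\gamma=(200Q)^{-4},\qquad\kappa=Q2^\ell\ell s=2^{O(\alpha)}.
$$

For an integer $\nu$, put $m=Q\nu$, $\Delta=\lfloor\gamma\nu/4\rfloor$, and $\beta=\lceil C_0\log(s\nu)\rceil$. Choose the largest $\nu$ with $\kappa\nu\beta\le D$. Increasing $\nu$ by one multiplies $\nu\beta$ by at most four. For $c_1$ large enough, the assumption $D\ge2^{c_1\alpha}$ therefore gives

$$
\nu\beta\ge\frac D{4\kappa},\qquad\Delta\ge\frac{\gamma\nu}8,\qquad\Delta\ge48s\ell. \tag{8}
$$

### B. A System of Equations

**Lemma 2.** There are $m$ equations in variables $z_1,\dots,z_\nu\in\mathbb F_2^s$, each prescribing the sum of three distinct variables, with the following properties.

1. Given a list of at most $\ell$ values for each variable, at most $m/2$ equations have a solution drawn from the lists.
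2. There is a linear functional $\tilde{\mathbb E}$ on the span of the functions of at most $\Delta$ variables, with $\tilde{\mathbb E}1=1$. It is nonnegative on every nonnegative function of at most $\Delta$ variables. It assigns value one to the indicator that any given $\ell$ or fewer equations all hold.

*Proof:* Choose all triples and right sides independently and uniformly.

For fixed lists, each equation has a solution from them with probability at most $\ell^3/Q=1/64$. There are at most $2^{Q\nu}=2^m$ choices of lists. Property 1 thus fails with probability at most $2^m\cdot2^m\cdot64^{-m/2}=2^{-m}$.

For $1\le j\le\gamma\nu$, put $t=\lfloor7j/4\rfloor$. The probability that some $j$ equations involve at most $t$ variables is at most

$$
\binom mj\binom\nu t\left(\frac t\nu\right)^{3j}
\le\left(\frac{eQ\nu}j\right)^je^{2j}\left(\frac{2j}\nu\right)^{5j/4}
\le\left(48Q\gamma^{1/4}\right)^j<4^{-j}.
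$$

These failure probabilities, together with $2^{-m}$, sum to less than one. Fix a system that avoids all the failures. In any $j\le\gamma\nu$ of its equations, at least $2(7j/4)-3j=j/2$ variables occur exactly once.

Let $I$ be a set of at most $\Delta$ variables. Let $\mathcal J_I$ consist of the sets of at most $\gamma\nu$ equations whose sum involves only variables in $I$. Every such set has at most $2\Delta\le\gamma\nu/2$ members. Hence $\mathcal J_I$ is closed under symmetric difference. No nonempty member has a zero left side, so the summed equations form a consistent linear system. Let $\mu_I$ be uniform on its solutions.

For $I'\subseteq I$, the linear consequences of this system that involve only $I'$ are generated by $\mathcal J_{I'}$. Thus $\mu_I$ projects to $\mu_{I'}$. Define $\tilde{\mathbb E}$ on Fourier characters by these consistent distributions, and extend it linearly. On functions of $I$, it is expectation under $\mu_I$. Every equation contained in $I$ holds under $\mu_I$, and $3\ell\le\Delta$. This proves property 2. ∎

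Let $\operatorname{val}(z)$ be the fraction of equations satisfied by $z$. Property 1 gives $\operatorname{val}(z)\le1/2$.

### C. An Option System

We first describe an allocation problem. Each user has *options*, and each option covers some destinations and uses one unit of each of some resources. A *solution* is a set of the user's options that covers all its destinations. Resource use adds over options.

Let $\mathcal A=(\{0,1\}^\beta)^s$, and apply $g$ coordinatewise to obtain a map $\mathcal A^2\to\mathbb F_2^s$. We write $v\in E$ when equation $E$ contains variable $v$. A *test* is a pair $(E,\eta)$ with $\eta\in\mathcal A^E$. A triple $\sigma\in\mathcal A^E$ *passes* it if the values $g(\sigma_v,\eta_v)$ satisfy $E$. Let $\mathcal T$ be the set of tests.

**Users and resources.** The users are the axis-parallel lines of $\mathcal T^\ell$. Thus a user has one free coordinate and $\ell-1$ fixed tests. Each point of $\mathcal T^\ell$ is a shared resource. Each user also has one private resource per variable and one per equation.

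**Options.** Every user has its own copy of the following options.

- For each variable $v$ and $\xi\in\mathcal A$, option $(v,\xi)$ uses the private resource of $v$.
- For each equation $E$ and $\sigma\in\mathcal A^E$, option $(E,\sigma)$ uses the private resource of $E$. It also uses every point on the user's line whose free coordinate is a test $(E,\eta)$ that $\sigma$ fails.

**Destinations.** For each $E$, choose $2^\ell\ell s\beta$ maps $\phi:E\times\mathcal A\to\{0,1\}$ such that every pattern on at most $\ell$ arguments occurs. Random maps have this property with positive probability, since

$$
(6|\mathcal A|)^\ell e^{-\ell s\beta}<1.
$$

The destinations are the pairs $(E,\phi)$. There are $\kappa\nu\beta$ of them, and we repeat some to obtain exactly $D$. Option $(v,\xi)$ covers $(E,\phi)$ if $v\in E$ and $\phi(v,\xi)=1$. Option $(E,\sigma)$ covers $(E,\phi)$ if $\phi(v,\sigma_v)=0$ for all $v\in E$.

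**Feasible demands.** For $x\in\mathcal A^\nu$, call a user *$x$-active* if $x$ passes all its fixed tests. Give each such user the options $(v,x_v)$ and $(E,x_E)$, for all $v$ and $E$. These cover every destination and use each private resource once.

A user takes a shared point only if its free coordinate is the unique coordinate of that point failed by $x$. It then takes the point once. Hence every resource has total load at most one.

**Prices.** For $y\in\mathcal A^\nu$, let $\mathcal T_y$ consist of the $m$ tests $(E,y_E)$. Let $\mathcal U_y$ be the $\ell m^{\ell-1}$ users whose fixed tests all lie in $\mathcal T_y$.

Give price one to each point of $\mathcal T_y^\ell$. For each user in $\mathcal U_y$, give price $1/\ell$ to its equation resources and $\deg(v)/\ell$ to its resource for $v$. Here $\deg(v)$ is the number of equations containing $v$. All other prices are zero. The prices sum to

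$$
m^\ell+\ell m^{\ell-1}\frac{4m}\ell=5m^\ell. \tag{9}
$$

**Lemma 3.** Every solution of a user in $\mathcal U_y$ pays at least $m/2$.

*Proof:* Let $t_E$ count the chosen options of the form $(E,\sigma)$, or $(v,\xi)$ with $v\in E$. The private resources cost $\sum_Et_E/\ell$. Each equation with $t_E>\ell$ therefore accounts for more than one unit.

Suppose $t_E\le\ell$. We claim that some chosen $(E,\sigma)$ has all three options $(v,\sigma_v)$ chosen as well. Otherwise, prescribe $\phi=0$ on the chosen pairs $(v,\xi)$ with $v\in E$. For each chosen $(E,\sigma)$, prescribe $\phi=1$ on one of its unchosen pairs. These are at most $\ell$ compatible conditions. A map satisfying them gives an uncovered destination, which proves the claim.

If this $\sigma$ fails $(E,y_E)$, the solution pays one unit for the corresponding shared point. If it passes, then $E$ has a solution from the lists

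$$
\{g(\xi,y_v):(v,\xi)\text{ is chosen}\},
$$

where variables with more than $\ell$ chosen options are given empty lists. By Lemma 2, at most $m/2$ equations are of this last kind. ∎

### D. Realizing the Options in a Network

Number the resources $1,\dots,h$ and the options of all users $1,\dots,\omega$. Give option $o$ the direction $u_o=(o,o^2)$, and put $W=h\omega^2$.

For each resource $j$ and position $\pi\in[2W]^2$, create a link $e(j,\pi)$ with two new end nodes. Both nodes have level $j$ and position $\pi$.

For each user $i$ and offset $p\in[W]^2$, create a session $(i,p)$ with a private source and $D$ private destinations. Its source has level $0$ and position $p$. For each option $o$ of $i$, create an exit node at level $h+1$ and position $p+(h+1)u_o$. Link the exit to those destinations of $(i,p)$ that $o$ covers.

Finally, add connector links to form a *track* from the source to this exit. The track passes through $e(j,p+ju_o)$ for each resource $j$ used by $o$, in increasing order. All links have capacity one, and the network is acyclic.

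A connector from level $j$ to level $j'$ has displacement $(j'-j)u_{o'}$, where $o'$ is its option. Its direction and position determine its option and offset. Any path from the source of $(i,p)$ to its exit for $o$ expresses $u_o$ as a convex combination of connector directions. The directions lie on a parabola, so all of those used must equal $u_o$. Hence the track is the only such path.

Every route of $(i,p)$ therefore contains the tracks of a solution of $i$. Different tracks of one session are link-disjoint, because $p+ju_o\ne p+ju_{o'}$ for $j\ge1$ and $o\ne o'$.

Let $\lambda^x$ give rate one to every session of an $x$-active user, and rate zero to the others. Use the solutions constructed above. At most one selected option uses any resource, and different offsets use different links for it. Thus $\lambda^x\in\Lambda$.

Let $A_y(\lambda)$ be the average rate of the sessions in $\mathcal U_y\times[W]^2$. Give each link $e(j,\pi)$ the price of resource $j$. By (9), the link prices sum to $20W^2m^\ell$. By Lemma 3, each route of these sessions pays at least $m/2$. Every $\lambda\in\Lambda$ consequently satisfies

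$$
A_y(\lambda)\le\frac{20W^2m^\ell}{W^2\ell m^{\ell-1}\cdot m/2}=\frac{40}\ell\le\frac1{2\alpha}. \tag{10}
$$

We have $|\mathcal T|=m2^{3s\beta}=D^{O(s)}$. The numbers of users, options, and resources are $D^{O(s\ell)}$, and the network size is polynomial in these numbers. Thus $n=D^{O(\alpha\log(2\alpha))}$.

### E. The Rank Bound

Let $\Lambda/\alpha\subseteq\mathcal P\subseteq\Lambda$. Every $\lambda^x/\alpha$ lies in $\mathcal P$, and (10) is valid on $\mathcal P$. Put $z_v=g(x_v,y_v)$. Counting the $x$-active users in $\mathcal U_y$ gives $A_y(\lambda^x)=\operatorname{val}(z)^{\ell-1}$. After multiplication by $\alpha$, the slack in $A_y\le1/(2\alpha)$ is

$$
F(z)=\tfrac12-\operatorname{val}(z)^{\ell-1}.
$$

As a function of $s\nu$ bits, $F$ has degree at most $3s\ell$ and takes values in $[1/4,1/2]$. Expanding the power and applying Lemma 2 gives $\tilde{\mathbb E}F=-1/2$.

Let $f=F/\mathbb EF$, where the mean is over uniform $z$. Then

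$$
\tilde{\mathbb E}\left(f+\frac1{s\nu}\right)\le-1+\frac1{s\nu}<0,
$$

so $\deg_+(f+1/(s\nu))>\Delta$. Facts 1 and 2, together with (8), give

$$
\log(X_\alpha+1)\ge c_0\beta(\Delta-24s\ell)\ge\frac{c_0\gamma}{64\kappa}D=D\,2^{-O(\alpha)}.
$$

For $c_1$ large enough, the right side is at least $2D2^{-c_1\alpha}\ge D2^{-c_1\alpha}+1$. The theorem follows. ∎

## Appendix D: Proof of Theorem 4

For a node $v$ and a node set $B$, let $\mathcal K(v,B)$ be the cone of pairs $(\mu,c)$ such that the capacity vector $c\ge0$ supports multicast rate $\mu\ge0$ from $v$ to $B$. The generalized flow conservation system of [1, Theorem 1], with the capacities treated as variables, describes this cone with $O(3^{|B|}n)$ inequalities.

### A. The Description

Put $j=\lceil D/k\rceil$. Give each session a capacity share $c^i\ge0$, with $\sum_ic^i\le C$. For a session with source $s$, rate $\lambda_i$, and share $c$, impose the following constraints. Here $B$ ranges over sets of at most $2j$ of its destinations, and $R$ over sets of at most $k+1$ nodes.

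1. $(\lambda_i,c)\in\mathcal K(s,B)$ for every $B$.
2. There are pairs $(\mu_R,c_R)\in\mathcal K(s,R)$ with $\sum_R\mu_R=\lambda_i$ and $\sum_Rc_R\le c$.
3. There are pairs $(\mu_{R,v,B},c_{R,v,B})\in\mathcal K(v,B)$, for $v\in R$, with $\sum_{R,v,B}c_{R,v,B}\le c$. For every $R$ and destination $d$, they satisfy $\sum_{v\in R}\sum_{B\ni d}\mu_{R,v,B}\ge\mu_R$.

Let $\mathcal Q$ be the projection onto $\lambda$. The number of inequalities is at most

$$
n^{O(k)}\sum_{t\le2j}\binom Dt3^t
\le n^{O(k)}k^{2j}(1+3/k)^D
=n^{O(k)}2^{O(D\log k/k)}.
$$

### B. Proof That $\Lambda\subseteq\mathcal Q$

The constraints of one session define a convex cone. It therefore suffices to consider one route at rate one, with $c$ equal to its incidence vector. Constraint 1 is immediate.

While at least $j$ destinations remain unassigned, take a deepest node $v$ whose remaining subtree contains at least $j$ of them. Each child subtree contains fewer than $j$. Starting with $v$ itself, add child subtrees until the number of unassigned destinations reaches $j$. This gives a piece rooted at $v$ with fewer than $2j$ unassigned destinations. Assign them to the piece and remove it, retaining $v$.

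There are at most $k$ such pieces and one remainder, and they are link-disjoint. Let $R$ be the set of their roots. The route reaches $R$ from the source, which gives constraint 2. The pieces give constraint 3.

### C. Proof That $\mathcal Q\subseteq(3+2\ln k)\Lambda$

Fix a feasible point and a session with $\lambda_i>0$. Choose $R$ with probability $\mu_R/\lambda_i$, and sample a route to $R$ from the packing in constraint 2. Then select each pair $(v,B)$ independently with probability

$$
\min\{1,(\ln k)\,\mu_{R,v,B}/\mu_R\},
$$

and sample a route from its packing. The expected load so far is at most $(1+\ln k)c/\lambda_i$.

Each destination is missed with probability at most $1/k$. By Markov's inequality, at most $2j$ destinations are missed with probability at least $1/2$. Condition on this event, which at most doubles the expected load. Serve the missed set using constraint 1, at an additional expected load of at most $c/\lambda_i$.

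The union of the sampled trees contains a route, and its expected load is at most $(3+2\ln k)c/\lambda_i$. Summing over sessions proves the inclusion. Hence $\mathcal Q/\alpha$ gives a description with loss $\alpha$.

For the last assertion, take $k=\lfloor e^{(\alpha-3)/2}\rfloor$. Then $2\le k\le D^{1/4}$ and $k\log n\le D^{3/4}\le D/k$. The bound becomes $O(D\alpha e^{-\alpha/2})$. ∎
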